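# Lifetime of the Chemical Oscillator in Biochemical Neural Networks: A Parity Law and Stability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction networks that train a neural network need a clock to run their modules in turn. The biochemical neural network of Fan, Zhang, Gao and Dochain uses a ring of 32 autocatalytic species with exactly equal rate constants. This article asks how many training rounds such a ring can schedule when the constants are not equal. Let the ring have $r$ species, and let the idle ones start at concentration of order $\epsilon$. If $r$ is even and the alternating product $\rho$ of the rate constants differs from one, the signals stay separated for only $\frac{r-2}{2|\ln\rho|}\ln\ln(1/\epsilon)+O(1)$ rounds. If $r$ is odd, then for *every* choice of rate constants they keep their order, with overlap $O(\epsilon^\beta)$, for at least $\exp(c\,\epsilon^{-\beta}/\ln^2\epsilon)$ rounds, where $\beta>0$ is explicit. With five species they do so forever. The proofs rest on a new adiabatic invariant that controls the overlap of the signals. Finally, the results are applied to the 32-species clock, whose asymptotic fragility is removed by adding one species.

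## I. Introduction

Molecular computation aims to process information in places that electronic devices cannot reach. Chemical reaction networks with mass action kinetics are its usual programming language, since they can be compiled into DNA strand displacement reactions [1]. All reactions in a solution proceed at once, however, while an algorithm proceeds in steps. A standard remedy is a ring of autocatalytic species whose concentrations rise one after another [2]. Non-adjacent species of the ring then serve as catalysts that switch on different modules.

This oscillator schedules the language CRN++ [3], the chemical neural network of Arredondo and Lakin [4], and the biochemical fully connected neural network (BFCNN) of Fan, Zhang, Gao and Dochain [5]. The BFCNN makes a particularly strong demand on it. The circuit loads its own samples and decides by itself when to stop, so the number of turns of the ring is not known in advance. Its convergence analysis [5] and error analysis [6] assume that the signals remain separated in every iteration. It is therefore natural to ask for how many iterations this is true.

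The ring is a cyclic Lotka–Volterra system, about which much is known. With equal rate constants it is the integrable Volterra lattice [7]. For unequal constants, Zia [8], Durney et al. [9] and Knebel et al. [10] showed that parity governs survival: odd rings coexist, whereas generic even rings eventually lose species. Parity effects have also been studied recently in competitive communities [11]. The closest work in method is that of Alishah, Duarte and Peixe [12], [13]. They proved that rescaled return maps along the edges of a polytope converge to piecewise linear maps, which inherit the Hamiltonian structure of the flow.

These results do not determine the lifetime of the clock. Eventual extinction does not say how many good rounds come first. Coexistence does not imply separation, because for odd $r\ge5$ the level sets of the known first integrals also contain states in which two non-adjacent signals are both large. The piecewise linear limit cannot decide the odd case either. It turns out to have finite order, so the long-time behavior is governed by the terms that the limit discards.

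In this paper, we give in Section III the lifetime of a generic even ring up to a bounded number of rounds. In Section IV we compute the discarded terms for all remaining rings and show that they form a Hamiltonian motion in a confining well. Averaging then gives an exponentially long lifetime, and an invariant curve gives an infinite lifetime for small rings. Section V applies the results to the BFCNN. All proofs are collected in the Appendix.

**Notations:** Species indices are read modulo $r$. The letters $c,C$ denote positive constants that depend only on $r$ and the rate constants and may change from line to line. The same holds for the constants in $O(\cdot)$, and a subscript marks any further dependence. We write $a\asymp b$ for $cb\le a\le Cb$. The norm $\|\cdot\|$ is the $\infty$-norm, and $L=\ln(1/\epsilon)$.

## II. Preliminaries

In this section, we define the oscillator and its lifetime, and state the two perturbation theorems used later.

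### A. Chemical Oscillator

Let $r\ge4$ and consider the reactions $O_i+O_{i+1}\xrightarrow{k_i}2O_{i+1}$, $i=1,\dots,r$, with $k_i>0$. Under mass action kinetics, the concentrations satisfy

$$\dot x_i=x_i(k_{i-1}x_{i-1}-k_ix_{i+1}).\tag{1}$$

The total concentration is conserved, and we scale it to one. We consider positive solutions with $x_{r-1}(0)=x_r(0)>1/4$. The theorems concern the initial condition of [5], with some room for error:

$$x_{r-1}(0)=x_r(0),\qquad \epsilon/2\le x_j(0)\le2\epsilon\quad(1\le j\le r-2).\tag{2}$$

**Definition 1 (Balance).** For even $r$, let
$$\rho=\frac{k_1k_3\cdots k_{r-1}}{k_2k_4\cdots k_r}.$$
The oscillator is *unbalanced* if $r$ is even and $\rho\neq1$. Otherwise it is *balanced*. In particular, every odd ring is balanced.

**Definition 2 (Overlap).** The *overlap* is $\Lambda=\sum x_ix_j$, summed over all unordered pairs of distinct species that are not adjacent on the ring.

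Among pairwise non-adjacent signals, at most one can exceed $\sqrt\Lambda$. A small overlap therefore means that the modules do not run simultaneously.

**Definition 3 (Phase and Round).** Put $t_0=0$, and let $t_{n+1}$ be the first time after $t_n$ at which $x_{n+1}=x_n$. *Phase* $n$ runs from $t_n$ to $t_{n+1}$. In this phase, $O_n$ is the *leader*, $O_{n\pm1}$ are its *neighbors*, and all other species are *remote*. A *round* consists of $r$ consecutive phases.

The next lemma shows that a small overlap forces the correct order of the signals.

**Lemma 1.** *There is $\theta_*>0$ such that any interval $[0,T]$ on which $\Lambda\le\theta_*$ is covered by finitely many phases, and the following hold on it. In phase $n$, the concentration $x_n$ is the largest and exceeds $1/4$, the remote concentrations sum to at most $4\Lambda$, and*
$$c\le\tfrac{d}{dt}\ln x_{n+1}\le C,\qquad \tfrac{d}{dt}\ln x_{n-1}\le-c.\tag{3}$$
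*Hence the integral of $x_{n-1}+x_{n+1}$ over the phase is at most $C$. At time $t_n$, we have $x_{n-1}=x_n=\frac12+O(\Lambda)$ and $\frac d{dt}\ln(x_n/x_{n-1})\ge c$.*

**Definition 4 (Lifetime).** For a solution satisfying (2) and a tolerance $\theta$ with $\Lambda(0)<\theta\le\theta_*$, the *lifetime* $N(\epsilon,\theta)$ is the number of rounds completed before $\Lambda$ first reaches $\theta$.

### B. An Example with Equal Rate Constants

**Example 1.** Let all $k_i=k$. Then
$$\frac d{dt}\sum_i\frac{x_i^2}2=k\sum_ix_ix_{i+1}(x_{i+1}-x_i)=-\frac d{dt}\sum_ix_ix_{i+1}.$$
Thus $\Lambda=\frac12-\sum_i(x_i^2/2+x_ix_{i+1})$ is constant. It is a classical integral of the Volterra lattice. By Lemma 1, the exactly tuned clock has infinite lifetime for every $r$, so the effect studied below is absent from the model simulated in [5].

### C. Two Perturbation Theorems

The first result goes back to Neishtadt [14] and Benettin and Giorgilli [15]. We use the version for a single map due to Gelfreich and Vieiro [16, Theorem 5.1]. Its constants depend only on the dimension, and $\Phi_X$ denotes the time-one map of a vector field $X$.

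**Proposition 1.** *Let $P$ be a real symplectic map that is analytic on the complex $\sigma$-neighborhood of a convex real domain, with $\|P-\mathrm{id}\|\le\eta$ there. If $\eta/\sigma$ is small enough, there is a real analytic Hamiltonian vector field $X$ such that, on the complex $\sigma/4$-neighborhood,*
$$\|X\|\le C\eta,\qquad\|X-(P-\mathrm{id})\|\le C\eta^2/\sigma,\qquad\|P-\Phi_X\|\le C\eta\, e^{-c\sigma/\eta}.$$

The statement in [16] assumes a generating function. Here one exists on the $3\sigma/4$-neighborhood, by the contraction principle and convexity.

The second result is Moser's small twist theorem [17]; see also [18].

**Proposition 2.** *There are $\ell\in\mathbb N$ and $\eta_0>0$ with the following property. Let $\nu_0\in\mathbb R$ and $\kappa\in(0,1]$. Consider an injective map from $(\mathbb R/\mathbb Z)\times[0,1]$ into $(\mathbb R/\mathbb Z)\times\mathbb R$ of the form*
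$$(\vartheta,p)\mapsto(\vartheta+\nu_0+\kappa p,\;p)+\psi(\vartheta,p),\qquad\|\psi\|_{C^\ell}\le\eta_0\kappa.$$
*If every simple closed curve around the annulus meets its image, then some such curve is invariant.*

## III. Lifetime of Unbalanced Oscillators

In this section, we introduce coordinates that describe how the ring stores the lengths of its future phases, and use them to treat the unbalanced case.

### A. Queue Coordinates

Put $\alpha=(\ln\rho)/r$ for even $r$ and $\alpha=0$ for odd $r$. There are positive numbers $\gamma_1,\dots,\gamma_r$ with

$$k_i=\gamma_i\gamma_{i+1}e^{s_i},\qquad s_i=(-1)^{i+1}\alpha.\tag{4}$$

For odd $r$, they are given by

$$\gamma_i^2=\frac{k_ik_{i+2}\cdots k_{i+r-1}}{k_{i+1}k_{i+3}\cdots k_{i+r-2}}.\tag{5}$$

For even $r$, we solve (4) recursively, and the choice of $\alpha$ makes the recursion close. We may still multiply the odd-indexed $\gamma_i$ by a constant and divide the even-indexed ones by it. We do so in such a way that both classes have the same minimum. In all cases, put $\gamma=\min_i\gamma_i$.

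The *depths* $u_i=-(\ln x_i)/\gamma_i$ are positive and satisfy

$$\dot u_i=e^{s_i}\gamma_{i+1}x_{i+1}-e^{-s_i}\gamma_{i-1}x_{i-1}.\tag{6}$$

During phase $n$, we define the *queue* $q$ by

$$q_n=u_{n+1}+e^{2s_n}u_{n-1},\qquad q_m=u_{m+1}\quad(n+1\le m\le n+r-3).\tag{7}$$

The indices of $q$ are called *slots* and are read modulo $r-2$. Slot $n$ sets the length of phase $n$, and is used again $r-2$ phases later.

**Lemma 2.** *As long as $\Lambda\le\theta_*$, the following hold in phase $n$.*

1. *Each $q_m$ changes by at most $C(1+F_m)$, where $F_m$ is the integral of the remote concentrations over the elapsed part of the phase. For even $r$, only species with the parity of $m$ are counted in $F_m$.*
2. *At $t_{n+1}$, the value $q_n$ is replaced by $e^{-2s_n}q_n+O(1)$, and the other slots change by $O(1)$.*
3. *The elapsed part of the phase has length at most $Cq_n(t_n)$. A completed phase has length at least $cq_n(t_n)-C$.*
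4. *$\Lambda\le C\exp(-c\min_mq_m)$. If $\alpha=0$, one can take $c=\gamma$.*

### B. The Doubly Logarithmic Law

When $\alpha\ne0$, the number $r-2$ is even, so a given slot always meets the same factor $e^{-2s_n}$. The phases of one parity therefore shrink geometrically.

**Theorem 3.** *Let the oscillator be unbalanced. There is $\theta_0>0$ such that, for all sufficiently small $\epsilon$, all solutions satisfying (2), and all $\theta$ with $\Lambda(0)<\theta\le\theta_0$,*
$$\left|N(\epsilon,\theta)-\frac{r-2}{2|\ln\rho|}\,\ln\frac{\ln(1/\epsilon)}{\ln(1/\theta)}\right|\le C.\tag{8}$$
*Moreover, let $\mathcal D$ be the set of odd indices if $\rho>1$, and of even indices if $\rho<1$. For $j\in\mathcal D$, we have $\int_0^\infty x_j\,dt\le CL$ and $x_j(t)\to0$. Every other concentration converges to a limit that is at least $c$, independently of $\epsilon$.*

Extinction in such rings is known [8]–[10]. The new assertions are the count (8) and the bounds that are uniform in $\epsilon$. They show that a cleaner initial state helps very little: replacing $\epsilon$ by $\epsilon^2$ gains only a bounded number of rounds.

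## IV. Stability Analysis of Balanced Oscillators

In this section, $\alpha=0$. Lemma 2 then says that the queue is preserved up to bounded errors in each phase. Stability depends on whether these errors accumulate.

### A. Return Map

For a cyclic vector $g$ of any length, put $(Bg)_i=g_{i+1}-g_{i-1}$. The image of $B$ carries the symplectic form $\omega(Bg,Bg')=g\cdot Bg'$. Let $\mathcal V$ be this image for length $r-2$. It consists of the vectors with zero sum if $r$ is odd, and with zero sum on each parity class if $r$ is even.

At time $t_n$, we modify the queue by a bounded amount and put

$$z_n=u_{n-1}+u_{n+1},\qquad z_{n-1}=u_{n-2}+u_n,\qquad z_m=u_{m+1}\quad(n+1\le m\le n+r-4).\tag{9}$$

After $M=r(r-2)$ phases, both the species labels and the slot labels have returned. The *return map* $P$ sends the value of $z$ at $t_0$ to its value at $t_M$.

Let $z^0$ correspond to the initial state (2), so that $z^0_m=L/\gamma_{m+1}+O(1)$ for $0\le m\le r-3$. Define

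$$\zeta=\min_mz_m^0,\qquad\delta=e^{-\gamma\zeta},\qquad\beta=\frac{\gamma}{\max_{1\le j\le r-2}\gamma_j}\in(0,1].\tag{10}$$

Then $\delta\asymp\epsilon^\beta$. We measure the deterioration of the clock by the convex function $d(z)=\zeta-\min_mz_m$, and put
$$\delta(z)=\delta e^{\gamma d(z)},\qquad\Omega_D=\{z\in z^0+\mathcal V:\ d(z)<D\}.$$
The sets $\Omega_D$ are convex. On $\Omega_{\zeta/2}$, every $z_m\asymp L$, because $\sum_m z_m$ is fixed.

**Lemma 3.** *For small $\epsilon$, each $z\in\Omega_{\zeta/2}$ corresponds to a unique state with $x_{r-1}=x_r>1/4$. The solution from this state completes $M$ phases, each of length $\asymp L$, with $\Lambda\le C\delta(z)$ throughout and $\Lambda\ge c\delta(z)$ at some time. The map $P:\Omega_{\zeta/2}\to z^0+\mathcal V$ is real analytic and preserves $\omega$. Furthermore,*
$$P(z)-z=BG(z)+O(\delta(z)),\qquad G_m(z)\asymp Le^{-\gamma z_m}.\tag{11}$$

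Formula (11) is the main estimate. It has the same shape as (6), so the slow drift of a ring of $r$ species resembles the motion of a ring of $r-2$ species. Two features matter: all $G_m$ are positive, and the largest of them exceeds the remainder by a factor of order $L$.

### B. Adiabatic Invariant

For $r=4$, we have $\mathcal V=\{0\}$ and there is no drift. The next two lemmas assume $r\ge5$.

**Lemma 4.** *Fix $D>0$ and let $\epsilon$ be small enough, depending on $D$. There is a real analytic function $h$ with $h(z^0)=0$ whose Hamiltonian vector field $X$, defined by $\mathrm dh=\omega(\cdot,X)$, satisfies*
$$\|X\|\le C_DL\delta,\qquad X=P-\mathrm{id}+O_D(L^3\delta^2),\qquad\|P-\Phi_X\|\le e^{-c_D/(L^2\delta)}\tag{12}$$
*on the complex $c/L$-neighborhood of $\Omega_D$.*

An almost conserved function is useful only if its level sets confine the motion. The following lemma shows that they do.

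**Lemma 5.** *There is $d_0\ge1$ such that, in the setting of Lemma 4, every $z\in\Omega_D$ satisfies*
$$h(z)\le CL\delta\, e^{\gamma\max\{d(z),0\}}.$$
*If also $d(z)\ge d_0$, then*
$$h(z)\ge cL\delta\, e^{\gamma d(z)},\qquad \mathrm dh_z(z-z^0)\ge L\delta.$$
*The constants $d_0,c,C$ do not depend on $D$.*

Thus $h/L$ takes over the role that the exact integral $\Lambda$ plays in Example 1. We conclude the following.

**Theorem 4.** *Let the oscillator be balanced; in particular, let $r$ be odd and the rate constants arbitrary. For all sufficiently small $\epsilon$, every solution satisfying (2) completes at least*
$$\exp\!\left(\frac{c\,\epsilon^{-\beta}}{\ln^2(1/\epsilon)}\right)\tag{13}$$
*rounds during which $\Lambda\le C\epsilon^\beta$ and every phase has length $\asymp\ln(1/\epsilon)$. Hence (13) is a lower bound for $N(\epsilon,\theta)$ whenever $C\epsilon^\beta<\theta\le\theta_*$. The overlap bound is sharp: $\Lambda\ge c\epsilon^\beta$ at some time in the first $r-2$ rounds.*

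### C. Perpetual Operation of Small Rings

For $r=5,6$, the space $\mathcal V$ is a plane, and an invariant curve can trap the orbit for all time.

**Theorem 5.** *Let $4\le r\le6$ and let the oscillator be balanced. For all sufficiently small $\epsilon$, every solution satisfying (2) has $\Lambda\le C\epsilon^\beta$ for all $t\ge0$, and all its phases have length $\asymp\ln(1/\epsilon)$. In particular, the five-species clock has infinite lifetime for every choice of rate constants.*

## V. Application to the Clock of the BFCNN

The module concentrations $w$ of the BFCNN follow equations of the form
$$\dot w=\sum_{j=1}^{16}x_{2j-1}(t)f_j(w),$$
and one round of the clock performs one training iteration. In [5], $r=32$, all $k_i=2$, and $\epsilon\approx5\times10^{-7}$ after normalization.

Almost every perturbation of these rate constants makes $\rho\ne1$, and Theorem 3 gives two kinds of failure. If $\rho>1$, all gating signals have finite integrals. Every bounded solution $w(t)$ then converges, whether or not the training has succeeded. If $\rho<1$, all sixteen gating signals converge to positive limits, and the modules end up running together permanently.

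For example, let $k_i=2e^{0.01}$ for odd $i$ and $k_i=2e^{-0.01}$ for even $i$. Then $\ln\rho=0.32$, and the coefficient in (8) is about $46.9$. Lowering $\epsilon$ from $5\times10^{-7}$ to $10^{-23}$ raises the leading term by only about 61 iterations.

Now insert one more species into the ring, so that $r=33$. The signals $O_1,O_3,\dots,O_{31}$ are still pairwise non-adjacent, so no module needs to change. For any rate constants with $|\ln(k_i/2)|\le0.01$, formula (5) gives $\beta\ge e^{-0.33}>0.71$. By Theorem 4, for small $\epsilon$ the overlap stays $O(\epsilon^{0.71})$ for at least $\exp(\epsilon^{-0.71})$ iterations.

**Remark 1.** These statements are asymptotic. We have not evaluated the constants or the admissible range of $\epsilon$, so they do not certify a particular numerical setting. They also concern only the clock. The errors made inside the modules are a separate matter, treated in [6].

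## VI. Conclusion

The lifetime of the cyclic chemical clock obeys a parity law. An even ring must satisfy one exact equation among its rate constants, and otherwise lasts only of order $\ln\ln(1/\epsilon)$ rounds. An odd ring needs no such tuning: its lifetime is at least exponential in a power of $1/\epsilon$, and is infinite with five species. Circuits that iterate without supervision should therefore use an odd number of clock species.

For balanced rings with $r\ge7$ and unequal rate constants, we have proved only a lower bound. Whether Arnold diffusion eventually destroys the separation of the signals remains open. The effect of molecular noise on the invariant $h$ is another subject for future work.

## Appendix

This appendix contains the proofs of Lemmas 1–5 and Theorems 3–5.

**Proof of Lemma 1:**

Take $\theta_*\le1/32$, and suppose inductively that $x_{n-1}=x_n>1/4$ at $t_n$.

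Consider any time at which $x_{n-1}=x_n\ge1/4$. Since $r\ge4$, every other species is non-adjacent to one of these two, so the other concentrations sum to at most $4\Lambda$. For small $\theta_*$, it follows that
$$\tfrac d{dt}\ln(x_n/x_{n-1})=k_{n-1}(x_{n-1}+x_n)-k_nx_{n+1}-k_{n-2}x_{n-2}\ge c.$$
This proves the claims at $t_n$. It also shows that $x_{n-1}$ cannot catch up with $x_n$ while $x_n\ge1/4$.

While $x_n\ge1/4$ and $x_{n\pm1}\le x_n$, the remote concentrations sum to at most $4\Lambda$. Hence $x_n\ge(1-4\theta_*)/3>1/4$. These inequalities therefore persist until $t_{n+1}$, which closes the induction.

The bounds (3) follow from (1) for small $\theta_*$. They give $x_{n+1}\le C\dot x_{n+1}$ and $x_{n-1}\le-C\dot x_{n-1}$, and thus the integral bound. Finally, $x_{n+1}$ must grow from at most $1/8$ to more than $1/4$, so every completed phase has length at least $c$. ∎

**Proof of Lemma 2:**

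1) By (6) and $s_{n\pm1}=-s_n$, the terms in $x_n$ cancel in $\dot q_n$. What remains is a linear combination of the remote concentrations $x_{n\pm2}$. For $n+1\le m\le n+r-3$, the derivative $\dot q_m$ is a linear combination of $x_m$ and $x_{m+2}$. Neither is the leader, and the neighbors have bounded integrals by Lemma 1.

2) At $t_{n+1}$, both $u_n$ and $u_{n+1}$ are $O(1)$. Slot $n\equiv n+r-2$ takes the new value $u_{n-1}=e^{-2s_n}(q_n-u_{n+1})$. Slot $n+1$ gains $e^{2s_{n+1}}u_n$. The other slots are unchanged.

3) We have $\ln x_{n+1}(t_n)=-\gamma_{n+1}u_{n+1}(t_n)$ and $q_n-C\le u_{n+1}\le q_n$ at $t_n$. The claim follows from (3).

4) Every non-adjacent pair other than $\{n-1,n+1\}$ contains a remote species. Hence $\Lambda$ is at most $x_{n-1}x_{n+1}$ plus the sum of the remote concentrations. Now use $x_i\le e^{-\gamma u_i}$ and (7). ∎

**Proof of Theorem 3:**

We have $s_m=|\alpha|$ for $m\in\mathcal D$ and $s_m=-|\alpha|$ otherwise. Put
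$$a_n=Le^{-2|\alpha|n/(r-2)},\qquad b_n=Le^{2|\alpha|n/(r-2)}.$$
Let $K\geq1$ be a constant to be chosen, and let $n_*$ be the largest $n$ with $a_n\ge K$. Let $\mu_m$ count the completed phases whose index is congruent to $m$ modulo $r-2$, and put $Q_m=e^{2s_m\mu_m}q_m$. Then $Q_m(0)\asymp L$, and $|\mu_m-n/(r-2)|\le1$ in phase $n$.

We claim that

$$\Lambda\le\theta_*,\qquad\tfrac12\le Q_m/Q_m(0)\le2\quad\text{for all }m\tag{14}$$

throughout phases $0,\dots,n_*$. As long as (14) holds, we have in phase $n$
$$q_m\asymp a_n\quad(m\in\mathcal D),\qquad q_m\asymp b_n\quad(m\notin\mathcal D),$$
with constants independent of $K$. The phase lasts at most $Cb_n$.

A remote species $O_j$ occupies slot $j-1$, of the opposite parity. Thus $x_j\le e^{-cb_n}$ for remote $j\in\mathcal D$, and $x_j\le e^{-ca_n}$ for remote $j\notin\mathcal D$. It follows that
$$F_m\le Cb_ne^{-cb_n}\le C\quad(m\in\mathcal D),\qquad F_m\le Cb_ne^{-ca_n}\quad(m\notin\mathcal D).$$
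By Lemma 2, the change of $Q_m/Q_m(0)$ in phase $n$, including the jump at its end, is at most $C/a_n$ in the first case. In the second case it is at most $C/b_n+Ce^{-ca_n}\le C/a_n$.

These changes sum to at most $C/K$ over $n\le n_*$. Also, $\Lambda\le Ce^{-cK}$. For a large fixed $K$, both conditions in (14) therefore hold with a strict margin and cannot fail for a first time. This proves the claim.

In a phase $n\le n_*$, every species $i\notin\mathcal D$ has $u_i\le Ca_n$. Indeed, it is either the leader or appears in a slot belonging to $\mathcal D$. Any two such species are non-adjacent. Together with Lemma 2, and with $K$ large enough, this gives

$$e^{-Ca_n}\le\Lambda\le e^{-ca_n}\qquad\text{in phase }n\le n_*.\tag{15}$$

Since $a_{n_*}$ is bounded independently of $\epsilon$, we can choose $\theta_0\le\theta_*$ below the lower bound in (15) for $n=n_*$. Then $\Lambda$ first reaches $\theta$ in some phase $n\le n_*$, and there $\ln(1/\theta)\asymp a_n$. Solving for $n$, dividing by $r$, and using $r|\alpha|=|\ln\rho|$ gives (8).

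For the last assertions, we use logarithmic functions of the kind introduced in [8]. Fix $j\in\mathcal D$ and define positive weights by
$$\lambda_{j+1}=\frac1{k_j(1-e^{-r|\alpha|})},\qquad\lambda_{l+1}=\frac{k_{l-1}}{k_l}\lambda_{l-1}\quad(l=j+2,j+4,\dots,j+r-2).$$
Let $V_j=-\sum_{i\notin\mathcal D}\lambda_i\ln x_i\ge0$. For $l\in\mathcal D$, the coefficient of $x_l$ in $\dot V_j$ is $\lambda_{l-1}k_{l-1}-\lambda_{l+1}k_l$. It vanishes for $l\ne j$. For $l=j$ it equals $-1$, because $\prod_{l\in\mathcal D}k_{l-1}/k_l=e^{-r|\alpha|}$.

Thus $\dot V_j=-x_j$ and $\int_0^\infty x_j\,dt\le V_j(0)\le CL$. Since $\dot x_j$ is bounded, $x_j\to0$. For $i\notin\mathcal D$, the derivative of $\ln x_i$ is integrable, so $x_i$ converges. Its limit is at least $c$, because $V_j$ decreases and $V_j(t_{n_*})\le C$. ∎

**Proof of Lemma 3:**

*Step 1: The section.* Write (9) with $n=0$ as $z=\Pi u$. On the section $x_{-1}=x_0$, put $y=\gamma_{-1}u_{-1}=\gamma_0u_0$. The pair $(y,z)$ determines $u$ linearly, and the mass condition reads

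$$2e^{-y}+\sum_{j=1}^{r-2}e^{-\gamma_ju_j(y,z)}=1.\tag{16}$$

Let $|y-\ln2|\le1$ and let $z$ be complex, within distance one of $\Omega_{\zeta/2}$. Then the sum in (16) tends to zero uniformly as $\epsilon\to0$. By Rouché's theorem, there is exactly one root $y$ in this disc. It is analytic in $z$, real for real $z$, and close to $\ln2$. The disc contains $[\ln2,\ln4]$, which gives the stated uniqueness.

*Step 2: Rough bounds.* Follow the solution for at most $M$ phases. As long as $\Lambda\le\theta_*$ and $\|q-z\|\le\zeta/4$, Lemma 2 gives $\Lambda\le Ce^{-\gamma\zeta/4}$ and phase lengths at most $CL$. Hence $F_m\le1$, and the queue changes by $O(1)$ per phase. Both conditions therefore persist for small $\epsilon$. Throughout the $M$ phases, we obtain

$$q_m=z_m+O(1),\qquad\Lambda\le C\delta(z),\qquad t_{n+1}-t_n\asymp L.\tag{17}$$

Fix a slot $m$. There is $n\in\{0,\dots,M-1\}$ with $n+1\equiv m\pmod{r-2}$ and $\gamma_{n+2}=\gamma$. For odd $r$, this is the Chinese remainder theorem. For even $r$, we use $\gcd(r,r-2)=2$ and the fact that $\gamma$ is attained in both parity classes. In this phase,

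$$x_{n+2}=e^{-\gamma q_m}\asymp e^{-\gamma z_m}.\tag{18}$$

Choosing the slot with the smallest $z_m$ gives $\Lambda\ge x_nx_{n+2}\ge c\delta(z)$.

*Step 3: The symplectic form.* All crossings at the times $t_n$ are transversal by Lemma 1, so $P$ is real analytic. Equation (6) reads $\dot u=-B\nabla H$ with $H=\sum_ie^{-\gamma_iu_i}$. The flow preserves each affine space $u+\operatorname{Im}B$ and is Hamiltonian on it.

The sum of the $z_m$ equals the sum of the $u_i$. For even $r$, the two parity sums of $z$ equal those of $u$, interchanged. Hence $z^0+\mathcal V$ corresponds to one of these affine spaces, and $P(z)\in z^0+\mathcal V$.

A return map within an energy level preserves the restriction of $\omega$ to the section. It remains to identify this restriction with $\omega$ on $\mathcal V$. For $g\in\mathbb R^r$, put $\hat g_m=g_{m+1}$ for $0\le m\le r-3$. Substitution in (9) gives
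$$\Pi Bg=B\hat g,\qquad\widehat{\Pi^\top\hat g}=\hat g.$$
Thus $g^\circ=g-\Pi^\top\hat g$ is supported on the indices $-1,0$, and $\Pi B$ annihilates every vector with this support. For $\xi=Bg$, it follows that $(\xi_{-1},\xi_0)=(g^\circ_0,-g^\circ_{-1})$. For a second vector $\xi'=Bg'$, we get
$$\omega(\xi,\xi')=\hat g\cdot B\hat g'+g^\circ\cdot Bg'^\circ=\omega(\Pi\xi,\Pi\xi')+\xi_{-1}\xi'_0-\xi_0\xi'_{-1}.$$
Vectors tangent to the section satisfy $\gamma_{-1}\xi_{-1}=\gamma_0\xi_0$, so the last two terms cancel. Hence $P$ preserves $\omega$.

*Step 4: The drift in one phase.* For $r=4$, we have $\mathcal V=\{0\}$ and (11) is trivial, so let $r\ge5$. In phase $n$, write $a=x_{n-1}$ and $b=x_{n+1}$. All integrals below are over this phase. Put
$$I=\int ab\,dt,\qquad A_j=\int\gamma_jx_j\,dt.$$
By Lemma 1 and (17), we have $a,b\le1/2$, $ab=O(\delta(z))$ and $x_n=1-a-b+O(\delta(z))$. Equation (1) then gives
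$$\tfrac d{dt}\ln(1-a)=k_{n-1}(a-ab)+O(a\,\delta(z)),$$
$$-\tfrac d{dt}\ln(1-b)=k_n(b-ab)+O(b\,\delta(z)).$$
Up to errors $O(\delta(z))$, the value of $a$ goes from $1/2$ to $0$, and that of $b$ from $0$ to $1/2$. We integrate, using $\int(a+b)\,dt\le C$ and $k_i=\gamma_i\gamma_{i+1}$, to obtain

$$A_{n\pm1}=\frac{\ln2}{\gamma_n}+\gamma_{n\pm1}I+O(\delta(z)).\tag{19}$$

Next, $\frac d{dt}(ab)=(k_n-k_{n-1})ab\,x_n+O(\delta(z)^2)$. Integrating, with $x_n\ge1/4$ and $L\delta(z)\le1$, yields

$$(\gamma_{n+1}-\gamma_{n-1})I=O(\delta(z)).\tag{20}$$

Over the phase, $u_j$ changes by $A_{j+1}-A_{j-1}$. At both ends, $u_n=(\ln2)/\gamma_n+O(\delta(z))$. Comparing (9) at $t_n$ and $t_{n+1}$ slot by slot, we find
$$\begin{aligned}
\Delta z_n&=A_{n+2}-A_{n-2},\\
\Delta z_{n+1}&=A_{n+3}-A_{n+1}+u_n(t_{n+1}),\\
\Delta z_{n-1}&=A_{n-1}-A_{n-3}-u_n(t_n),\\
\Delta z_m&=A_{m+2}-A_m\qquad(n+2\le m\le n+r-4).
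\end{aligned}$$
Define $g^{(n)}_n=\gamma_{n+1}I$ and $g^{(n)}_m=A_{m+1}$ for $n+1\le m\le n+r-3$. By (19) and (20), the terms in $\ln2$ cancel, and the four identities become
$$\Delta z=Bg^{(n)}+O(\delta(z)).$$

*Step 5: Summation.* Put $G=\sum_{n=0}^{M-1}g^{(n)}$. In phase $n$, we have $ab\le e^{-\gamma q_n}$, and $x_{m+1}\le e^{-\gamma q_m}$ for the other slots. So (17) gives $0\le g^{(n)}_m\le CLe^{-\gamma z_m}$. The phase in (18) contributes at least $cLe^{-\gamma z_m}$ to $G_m$. This proves (11). ∎

**Proof of Lemma 4:**

We first extend $P$ to a complex neighborhood whose width does not depend on $\epsilon$. Fix $z^*\in\Omega_D$, and denote its solution by $u^*(t)$, $x^*(t)$ for $0\le t\le t_M$. For complex $z$ near $z^*$, equation (16) and Cauchy's estimate give an initial state of total mass one with $\|u(0)-u^*(0)\|\le C\|z-z^*\|$.

While $\|u-u^*\|\le1$, we have $|x_j-x_j^*|\le Cx_j^*\|u-u^*\|$ for every $j$. These differences sum to zero, since complex solutions also conserve mass. The leader's difference is therefore bounded by the sum of the others. In phase $n$ of the real solution, (6) gives
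$$\|\dot u-\dot u^*\|\le C(1-x_n^*)\|u-u^*\|.$$
By Lemma 1 and (17), the integral of $1-x_n^*$ over each phase is at most $C$. Gronwall's inequality now yields $\|u-u^*\|\le C\|z-z^*\|$ on $[0,t_M]$, provided that $\|z-z^*\|\le c$.

The vector field (6) is bounded on the complex unit ball around $u^*(t_M)$. The solutions therefore extend, with uniform bounds, to complex times $|t-t_M|\le c$. Along $u^*$, the function $\gamma_{-1}u_{-1}-\gamma_0u_0$ vanishes at $t_M$ with derivative at least $c$. By Rouché's theorem, it has a unique nearby zero along $u$ whenever $\|z-z^*\|\le\sigma_0$, where $\sigma_0\in(0,1)$ is a constant. This zero is analytic in $z$.

Thus $P$ extends to the complex ball of radius $\sigma_0$ around $z^*$, with $\|P-\mathrm{id}\|\le C$. The extensions agree with $P$ at real points, so they agree with each other.

At the real points of this ball, (11) gives $\|P-\mathrm{id}\|\le\eta:=C_DL\delta$. For a real unit vector $v\in\mathcal V$, apply the two-constants theorem to $s\mapsto(P-\mathrm{id})(z^*+sv)$ on the upper and lower half-discs of radius $\sigma_0$. At $s=iy$, the circular arc has harmonic measure at most $C|y|$. Hence
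$$\|(P-\mathrm{id})(z^*+iyv)\|\le C\eta^{1-C|y|}\le C\eta\qquad(|y|\le1/L),$$
because $\ln(1/\eta)\le CL$. So $\|P-\mathrm{id}\|\le C_DL\delta$ on the complex $1/L$-neighborhood of $\Omega_D$. Proposition 1, in linear symplectic coordinates on $\mathcal V$, gives (12). ∎

**Proof of Lemma 5:**

Put $\xi=z-z^0$ and $d=d(z)$, and note that $\|\xi\|\le CL$. At a point $y=z^0+s\xi$ with $0\le s\le1$, equations (11) and (12) give

$$\mathrm dh_y(\xi)=-G(y)\cdot\xi+O(L\delta(y))+O_D(L^4\delta^2).\tag{21}$$

For small $\epsilon$, the last term is at most $L\delta$ in absolute value. This removes the dependence on $D$ from all constants below.

Integrate (21) over $s$. By (11), the contribution $-\xi_m\int_0^1G_m\,ds$ of slot $m$ equals
$$L\big(e^{-\gamma z_m}-e^{-\gamma z_m^0}\big)$$
times a factor between $c$ and $C$. We have $e^{-\gamma z^0_m}\le\delta$ and $\max_me^{-\gamma z_m}=\delta e^{\gamma d}$. The sum of these contributions therefore lies between $cL\delta e^{\gamma d}-CL\delta$ and $CL\delta e^{\gamma d}$.

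By convexity, $d(y)\le sd$. The integrated errors are thus at most $CL\delta\big(1+\int_0^1e^{\gamma sd}ds\big)$. This proves the upper bound. For $d>0$, it also gives
$$h(z)\ge L\delta\Big[\Big(c-\frac Cd\Big)e^{\gamma d}-C\Big],$$
which implies the lower bound for large $d_0$.

Finally, take $s=1$ in (21). A slot with the smallest $z_m$ has $\xi_m\le-d$ and contributes at least $c\,d\,L\delta e^{\gamma d}$. A slot with $\xi_m>0$ contributes at least $-CL\delta\,\xi_me^{-\gamma\xi_m}\ge-CL\delta$. The remaining slots contribute nonnegative amounts. Hence $\mathrm dh_z(\xi)\ge L\delta e^{\gamma d}(cd-C)$, which is at least $L\delta$ for large $d_0$. ∎

**Proof of Theorem 4:**

For $r=4$, we have $P(z^0)=z^0$, and Lemma 3 applies to every return.

For $r\ge5$, take $D=d_0+2$. By (11), one application of $P$ moves a point of $\Omega_D$ by less than one. The first iterate of $z^0$ with $d\ge d_0$, if there is one, therefore lies in $\Omega_D$. By Lemma 5, it has $h\ge cL\delta$.

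On the other hand, $h(z^0)=0$ and $\Phi_X$ preserves $h$. By (12), each return changes $h$ by at most $CL\delta\,e^{-c/(L^2\delta)}$. Hence $d<d_0$ for at least $c\,e^{c/(L^2\delta)}$ returns.

During these returns, $\delta(z)\le C\delta\asymp\epsilon^\beta$, and Lemma 3 gives the bounds on the overlap and the phase lengths. Decreasing $c$ gives (13). Sharpness follows from Lemma 3 at $z=z^0$. ∎

**Proof of Theorem 5:**

The case $r=4$ was settled above. For $r=5,6$, it suffices by Lemma 3 to find an invariant curve of $P$ that surrounds $z^0$ and lies in $\Omega_D$ for some fixed $D$. Areas are measured by $\omega$.

*Step 1: Closed level curves.* Put $E(y)=L\delta e^{\gamma y}$. By Lemma 5, there is a constant $C_1$, independent of $D$, with the following property. If $y\ge y_0:=d_0+C_1$ and $D>y+C_1$, then on $\Omega_D$
$$h<E(y)\ \text{ where } d\le y-C_1,\qquad h>E(y)\ \text{ where } d\ge y+C_1.$$
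On each ray from $z^0$, the set where $d\ge d_0$ is a final segment, and $h$ increases along it with positive derivative. So $\{h=E(y)\}$ is a smooth curve, star-shaped about $z^0$. Its enclosed area $S(y)$ lies between the areas of $\Omega_{y-C_1}$ and $\Omega_{y+C_1}$.

*Step 2: The period is not constant.* The set $\Omega_y$ is a triangle for $r=5$ and a rectangle for $r=6$. In both cases, its area has the form $c_0(p_1+y)(p_2+y)$, where $c_0>0$ and $p_1,p_2\ge0$ do not depend on $y$. For $y_1=y_0+2C_1+1$ and $y_2>y_1$, it follows that
$$S(y_1)-S(y_0)\ge c_0(p_1+p_2+1),$$
$$S(y_2)-S(y_0)\le c_0(y_2+C_1)^2(p_1+p_2+1).$$
The period $T(E)$ of $X$ on the level $h=E$ is the derivative of the enclosed area with respect to $E$. Its mean over $[E(y_0),E(y_2)]$, divided by its mean over $[E(y_0),E(y_1)]$, is therefore at most
$$(y_2+C_1)^2\,\frac{e^{\gamma y_1}-e^{\gamma y_0}}{e^{\gamma y_2}-e^{\gamma y_0}}.$$
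Fix $y_2$ so large that this is at most $1/2$, and put $D=y_2+C_1+2$. Then $T$ takes two values with ratio at least two.

*Step 3: Twist coordinates.* Call a function *tame* if it and each of its derivatives are bounded by a power of $1/\epsilon$, where the power may depend on the order of the derivative. By (12) and Cauchy's estimates, $h$ is tame.

Use polar coordinates $(R,\varphi)$ about $z^0$, with area element $R\,dR\,d\varphi$, on the annulus $E(y_0)\le h\le E(y_2)$. There $c\le R\le CL$, and Lemmas 4 and 5 give $c\delta\le\partial_Rh\le CL\delta$. Implicit differentiation shows that the radius $R(E,\varphi)$ of the level curve is tame. Also, $R\,\partial_ER$ is bounded above and below by powers of $\epsilon$. We have
$$T(E)=\int_0^{2\pi}R\,\partial_ER\,d\varphi,\qquad\text{and we put}\qquad\vartheta=\frac1{T(E)}\int_0^\varphi R\,\partial_ER\,d\varphi'.$$
The chart $(\vartheta,E)$ and its inverse are then tame. In this chart, $\Phi_X$ is the map $(\vartheta,E)\mapsto(\vartheta+\nu(E),E)$, with $\nu=\pm1/T$.

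By Step 2 and the mean value theorem, $|\nu'|$ is at least a power of $\epsilon$ at some point. Since $\nu''$ is tame, such a bound holds on an interval $J$ whose length is at least a power of $\epsilon$. The inverse of $\nu$ on $J$ is therefore tame.

Parametrize the middle third of $\nu(J)$ as $\nu_0+\kappa p$ with $0\le p\le1$, so that $\epsilon^C\le\kappa\le1$. By (12), the image under $P$ of the corresponding annulus stays in the chart over $J$. In the coordinates $(\vartheta,p)$, the map $P$ has the form required in Proposition 2. Tameness and Cauchy's estimates give, for small $\epsilon$,
$$\|\psi\|_{C^\ell}\le\epsilon^{-C}e^{-c/(L^2\delta)}\le\eta_0\kappa.$$

*Step 4: Confinement.* On the convex set $\Omega_D$, the derivative of $P-\mathrm{id}$ is $O(L^2\delta)$, so $P$ is injective. It preserves area and moves points by $o(1)$. A simple closed curve around the annulus and its image therefore both surround $z^0$ and enclose equal areas. Hence they meet.

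Proposition 2 now gives an invariant curve surrounding $z^0$. The disc that it bounds lies in $\Omega_D$ and is mapped onto itself. All iterates of $z^0$ thus remain in $\Omega_D$. ∎

## References

[1] D. Soloveichik, G. Seelig, and E. Winfree, "DNA as a universal substrate for chemical kinetics," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.

[2] M. Lachmann and G. Sella, "The computationally complete ant colony: Global coordination in a system with no hierarchy," in *Proc. European Conference on Artificial Life*, 1995.

[3] M. Vasić, D. Soloveichik, and S. Khurshid, "CRN++: Molecular programming language," *Natural Computing*, vol. 19, 2020.

[4] D. Arredondo and M. R. Lakin, "Supervised learning in a multilayer, nonlinear chemical neural network," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, 2023.

[5] Y. Fan, X. Zhang, C. Gao, and D. Dochain, "Automatic implementation of neural networks through reaction networks—Part I: Circuit design and convergence analysis," arXiv:2311.18313, 2023.

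[6] Y. Fan, X. Zhang, C. Gao, and D. Dochain, "Automatic implementation of neural networks through reaction networks—Part II: Error analysis," arXiv:2401.07077, 2024.

[7] M. Kac and P. van Moerbeke, "On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices," *Adv. Math.*, vol. 16, 1975.

[8] R. K. P. Zia, "General properties of a system of $S$ species competing pairwise," arXiv:1101.0018.

[9] C. H. Durney, S. O. Case, M. Pleimling, and R. K. P. Zia, "Saddles, arrows, and spirals: Deterministic trajectories in cyclic competition of four species," *Phys. Rev. E*, vol. 83, 2011.

[10] J. Knebel, T. Krüger, M. F. Weber, and E. Frey, "Coexistence and survival in conservative Lotka–Volterra networks," *Phys. Rev. Lett.*, vol. 110, 2013.

[11] T. M. Murdie, D. M. Abrams, A. Bayliss, and V. A. Volpert, "Effect of parity in cyclically competing communities," arXiv:2609.28833, 2026.

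[12] H. N. Alishah, P. Duarte, and T. Peixe, "Asymptotic Poincaré maps along the edges of polytopes," arXiv:1411.6227.

[13] H. N. Alishah, P. Duarte, and T. Peixe, "Asymptotic dynamics of Hamiltonian polymatrix replicators," arXiv:2102.12008.

[14] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984.

[15] G. Benettin and A. Giorgilli, "On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms," *J. Stat. Phys.*, vol. 74, 1994.

[16] V. Gelfreich and A. Vieiro, "Nekhoroshev theory and discrete averaging," arXiv:2411.02190, 2024.

[17] J. Moser, "On invariant curves of area-preserving mappings of an annulus," *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II*, 1962.

[18] R. Ortega, "Asymmetric oscillators and twist mappings," *J. London Math. Soc.*, vol. 53, 1996.
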